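# Staircases and the Output-sensitive Complexity of Multiobjective Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which multiobjective combinatorial optimization problems with nonnegative linear objectives can be solved efficiently. The answer is given by the length $\sigma$ of the longest regular staircase that a Pareto-front of the problem can form. Every problem with a fully polynomial approximation scheme can be solved exactly, for a fixed number of objectives, in time polynomial in the input size, the output size and $\sigma$. Conversely, every long staircase contains a copy of Subset Sum. Under a standard hardness assumption, this classifies the $\varepsilon$-constraint decision problems of all such problems up to quasi-polynomial time. It likewise classifies the output-sensitive complexity of all problems that are closed under adding alternative solutions. Large fronts alone are no obstruction: we construct a problem with $2^{\Omega(n/\log n)}$ nondominated points that is solvable in incremental polynomial time for every fixed number of nonnegative objectives.

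## 1 Introduction

The complexity of multiobjective combinatorial optimization (MOCO) has mostly been studied one problem at a time. Bökler, Ehrgott, Morris and Mutzel (2017) proposed to call a problem easy if its Pareto-front can be listed in time polynomial in the input and the output. They gave one sufficient condition, together with easy and hard examples. In this paper, we look for the property of a problem that decides on which side it falls.

We make no structural assumption on the feasible sets.

**Definition 1.1 (MOCO Problem).** A *MOCO problem* $P$ is a family of nonempty sets $\mathcal S\subseteq\{0,1\}^n$, each given by a description of length polynomial in $n$. An *instance with $d$ objectives* consists of a set $\mathcal S\in P$ and an arbitrary matrix $C\in\mathbb Q_{\ge}^{d\times n}$. The task is to list the *Pareto-front* $\mathcal Y_N$, the set of componentwise minimal points of $\mathcal Y=\{Cx\mid x\in\mathcal S\}$.

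Costs are nonnegative, as is usual for paths and cuts. Objectives of arbitrary sign are a special case. If we replace each solution $x$ by $(x,\mathbf 1-x)$, then all solutions have $n$ ones, and adding a constant to all coefficients only translates the front.

**Definition 1.2 (Canonical Decision Problem).** The *dominated region* of an instance is $\mathcal D=\mathcal Y+\mathbb R^d_{\ge}$. Given an instance and $k\in\mathbb Q^d$, the problem $P^{\mathrm{Dec}}$ asks whether $k\in\mathcal D$.

This is the decision version of the $\varepsilon$-constraint scalarization.

### 1.1 Earlier Results on Easy and Hard MOCO Problems

Two kinds of negative results are traditional: NP-hardness of $P^{\mathrm{Dec}}$ (Serafini 1987) and fronts of exponential size (Hansen 1980). For paths, trees and assignments, both hold. Figueira et al. (2017) collect easy cases and aim at a categorization. For approximation, a general characterization is known (Papadimitriou and Yannakakis 2000). We know of no counterpart for exact solution.

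Bökler et al. (2017, Corollary 3.1) note that a polynomial $\varepsilon$-constraint scalarization yields an output-sensitive algorithm, and they ask whether this condition is necessary. Their counterexample allows only objectives of the form $(c,-c)$. They also prove that the multiobjective $s$-$t$-path problem has no output-sensitive algorithm unless $\mathbf P=\mathbf{NP}$. Further problems are treated by Bökler (2018) and by Bökler and Jasper (2022).

Their example for the sufficient condition is the global minimum cut problem, based on the algorithm of Armon and Zwick (2006). This problem was later shown to have fronts of polynomial size (Beideman, Chandrasekaran and Xu 2020). Other positive results change the setting. They list the fronts of many subproblems at once (Martins 1984), or they concern integer programs in fixed dimension (De Loera, Hemmecke and Köppe 2009). To our knowledge, no problem in the sense of Definition 1.1 was known to have both superpolynomial fronts and an output-sensitive algorithm.

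### 1.2 The Staircase Number

Bökler et al. (2017) observe that in some worst-case instances the whole front lies on a line. It turns out that evenly spaced points along a line are what makes a problem hard.

**Definition 1.3 (Staircase).** An instance with $d\ge2$ objectives has a *staircase of length $L\ge 1$ at $k\in\mathbb Q^d$* if, for all $s,t\in\{0,\dots,L\}$,
$$k+se_1+te_2\in\mathcal D\iff s+t\ge L .$$
The *staircase number* $\sigma_d(\mathcal S)$ is the largest such $L$ over all $C\in\mathbb Q_\ge^{d\times n}$ and all $k$. If there is none, we set $\sigma_d(\mathcal S)=1$.

Objectives can be permuted and rescaled, so the choice of the first two coordinates and of unit steps is no restriction. Our results are as follows.

1. If $P$ has a fully polynomial approximation scheme (FPTAS), then $P^{\mathrm{Dec}}$ with $d$ objectives is solvable in time polynomial in the input size and $\sigma_{d+1}(\mathcal S)$ (Theorem 3.4). It follows, unconditionally, that a problem is solvable in polynomial time for every fixed $d$ if and only if it has an FPTAS and polynomial fronts for every fixed $d$ (Corollary 3.6).
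2. A staircase of length $L$ encodes all Subset Sum instances with $\Omega(\log L/\log n)$ numbers of as many bits (Theorem 4.1). Together with the first result, this gives a classification (Theorem 4.4).
3. There is a problem with nearly exponential fronts and short staircases that is output-sensitive for every fixed $d$ (Theorem 5.4). Moreover, the transition from easy to hard can occur between $d$ and $d+1$ objectives for any $d\ge2$ (Theorem 5.6).

The classification has three limitations. Its hardness direction is conditional. It is tight for quasi-polynomial rather than polynomial running times. Finally, for listing the entire front it needs a closure property, which is not needed for $P^{\mathrm{Dec}}$ or for listing the front below given bounds.

### 1.3 Organization

Section 2 fixes notation and collects basic facts. Section 3 gives the algorithm for problems with short staircases. In Section 4, we show that long staircases cause hardness and derive the classification. Section 5 presents the easy problem with large fronts, and Section 6 lists open questions.

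## 2 Preliminaries

We write $[a:b]$ for the integers from $a$ to $b$, $e_j$ for the $j$-th unit vector and $C_j$ for the $j$-th row of $C$. Sets of variables are identified with their incidence vectors, so $C(X)$ is the cost vector of a set $X$. The number $d$ of objectives is always fixed, and polynomials may depend on it.

### 2.1 Basic Properties of Staircases

Consider a staircase of length $L$ at $k$. For $s\in[0:L]$, a *corner solution* $x^s$ is a solution with $Cx^s\le k+se_1+(L-s)e_2$. A solution $x$ is *inner* if $Cx\le k+(L-1)(e_1+e_2)$.

**Lemma 2.1.** *Every staircase of length $L$ at $k$ has the following properties.*

1. *For $s\in[1:L-1]$, we have $C_1x^s>k_1+s-1$ and $C_2x^s>k_2+L-s-1$.*
2. *Every inner solution satisfies $(C_1+C_2)x>k_1+k_2+L-2$.*
3. *The instance has at least $L+1$ nondominated points. In particular, $L<2^n$.*
4. *The same set $\mathcal S$ has a staircase of length $L$ for which $C$ and $k$ have encoding length polynomial in $n$.*

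*Proof.* If one of the inequalities in 1 failed, a grid point with $s+t=L-1$ would lie in $\mathcal D$.

For 2, let $s,t$ be the least nonnegative integers with $C_1x\le k_1+s$ and $C_2x\le k_2+t$. Then $s,t\le L-1$ and $s+t\ge L$, so $s,t\ge1$. By minimality, $C_1x>k_1+s-1$ and $C_2x>k_2+t-1$.

For 3, choose a nondominated point below each corner. If the same point served for $s<s'$, then $k+se_1+(L-s')e_2$ would lie in $\mathcal D$.

For 4, fix the corner solutions. For each solution and each grid point with $s+t<L$, also fix an objective in which the solution exceeds that point. With these choices, the staircase conditions and $C\ge0$ form a feasible system of weak and strict linear inequalities in the $d(n+1)$ entries of $C$ and $k$. Its coefficients are $0$ or $\pm1$, and its right-hand sides are integers of absolute value at most $L<2^n$. Require slack $\delta$ in all strict inequalities and maximize $\delta\le1$. This linear program has a positive optimum. It has an optimal solution of size polynomial in $n$, regardless of the number of inequalities (Schrijver 1986, Chapter 10). ∎

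### 2.2 Complexity Notions

We use the enumeration classes of Bökler et al. (2017). A problem is in **TotalP**, or *output-sensitive*, if it can be solved in time polynomial in the input size and the number of outputs. It is in **IncP** if the time between the $i$-th output and the next output, or termination, is polynomial in the input size and $i$. It is in **PSDelayP** if all delays and the space are polynomial in the input size. *Quasi-polynomial* in $N$ means $2^{(\log N)^{O(1)}}$.

We call $P$ *approximable* if, for every fixed $d$, the instances of $P^{\mathrm{Dec}}$ with all entries of $C$ and $k$ in $[0:U]$ can be decided in time polynomial in $n$ and $U$. This is the same as having an FPTAS for the front for every fixed $d$. Indeed, an FPTAS with $\varepsilon=1/(2U)$ decides these instances, and the converse is the rounding argument of Papadimitriou and Yannakakis (2000). Our proofs use only the definition.

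### 2.3 From Decision to Enumeration

The next lemma is essentially known (Laumanns, Thiele and Zitzler 2006). We include the version we need.

**Lemma 2.2.** *Given an instance and $k\in\mathbb Q^d$, the points $y\in\mathcal Y_N$ with $y\le k$ can be listed in incremental polynomial time with an oracle for $P^{\mathrm{Dec}}$. For $d=2$, polynomial delay and polynomial space suffice. The choice $k=C\mathbf 1$ gives the entire front.*

*Proof.* Scale the data so that $C$ is integral, and round $k$ down. Let $M$ be the set of points listed so far. Suppose that $y\in\mathcal Y_N\setminus M$ and $y\le k$, and put
$$k'_j=\min\bigl(\{k_j\}\cup\{z_j-1\mid z\in M,\ z_j>y_j\}\bigr).$$
Then $y\le k'$, and no point of $M$ lies below $k'$.

It therefore suffices to test those vectors $k'$ with $k'_j\in\{k_j\}\cup\{z_j-1\mid z\in M\}$ that lie above no point of $M$. There are at most $(|M|+1)^d$ of them. If none is in $\mathcal D$, we stop. Otherwise we take one in $\mathcal D$ and minimize its coordinates in turn by binary search. This gives a new nondominated point.

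For $d=2$, we repeatedly output the lexicographically smallest point $y\in\mathcal D$ below $k$ and replace $k_2$ by $y_2-1$. ∎

A solution for a listed point $y$ can be found with $n$ more calls. Go through the variables, and raise the first cost of a variable above $y_1$ whenever $y$ stays in $\mathcal D$. The unchanged variables form a solution.

## 3 A Sufficient Condition for Output-sensitivity: Short Staircases

In this section, we turn an approximation scheme into an exact algorithm. We fix the variables in the order of decreasing cost and keep all partial solutions that rounded costs cannot rule out. The main point is that a long list of such partial solutions would produce a long staircase.

### 3.1 Near-ties Produce Staircases

We first show that every large set of 0/1-vectors has a linear image containing a long run of consecutive integers. We use random weights, as in the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). The statement is a discrete relative of the fact that typical projections of sets of large dimension have interior points (Peres and Schlag 2000).

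**Lemma 3.1.** *Let $L\ge1$ be an integer and $R=4nL^2$. Let $F\subseteq\{0,1\}^n$ with $|F|>8nLR$. Then there are $a\in[0:R-1]^n$ and $b\in\mathbb Z$ with*
$$[b:b+L]\subseteq\{a^Tx\mid x\in F\}.$$

*Proof.* Split $F$ by the parity of the number of ones, and let $G$ be a largest part. Then $W:=|G|>4nLR$, and distinct members of $G$ differ in at least two coordinates. Choose $a$ uniformly from $[0:R-1]^n$, and let $N_b$ be the number of $x\in G$ with $a^Tx=b$.

For distinct $x,y\in G$, let $p_{xy}(j)=\Pr[a^T(x-y)=j]$. The sum or difference of two entries of $a$ has a triangular distribution, in which consecutive probabilities differ by at most $1/R^2$. Negating it or adding an independent integer variable preserves this bound. Hence $|p_{xy}(j+1)-p_{xy}(j)|\le1/R^2$ for all $j$.

For $j\ge1$, we have $\sum_b(N_b-N_{b+j})^2=2\sum_bN_b^2-2\sum_bN_bN_{b+j}$. Therefore
$$\mathbb E\sum_b(N_b-N_{b+j})^2=2W+2\sum_{x\ne y}\bigl(p_{xy}(0)-p_{xy}(j)\bigr)\le2W+\frac{2jW^2}{R^2}.$$
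Summing over $j\in[1:L]$, we find a vector $a$ with
$$\sum_b\sum_{j=1}^L(N_b-N_{b+j})^2\le2LW+\frac{2L^2W^2}{R^2}=2LW+\frac{W^2}{2nR}<\frac{W^2}{nR}.$$
At most $nR$ of the numbers $N_b$ are nonzero, so $\sum_bN_b^2\ge W^2/(nR)$ by the Cauchy–Schwarz inequality. Thus some $b$ satisfies
$$\sum_{j=1}^L(N_b-N_{b+j})^2<N_b^2 .$$
For this $b$, none of $N_b,\dots,N_{b+L}$ can be zero. ∎

**Lemma 3.2.** *Let $T\subseteq\{0,1\}^n$ be nonempty, $w\in\mathbb Q^n_\ge$ and $\mathrm{opt}=\min_{x\in T}w^Tx$. Let $\theta>0$ be rational, and let $H$ be a set of variables with $w_h\ge\theta$ for all $h\in H$. Let $L$ and $R$ be as in Lemma 3.1. If the vectors $x\in T$ with*
$$w^Tx\le\mathrm{opt}+\frac{\theta}{3R}$$
*have more than $8nLR$ different restrictions to $H$, then $\sigma_2(T)\ge L$.*

*Proof.* Rescale $w$ so that $\theta=R$. Apply Lemma 3.1 to the restrictions, padded with zeros, and set the entries of $a$ outside $H$ to zero. The two objectives $w+a$ and $w-a$ are nonnegative. Put
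$$k=\bigl(\mathrm{opt}+\tfrac13+b,\ \ \mathrm{opt}+\tfrac13-b-L\bigr).$$
For each $s\in[0:L]$, some $x\in T$ has $w^Tx\le\mathrm{opt}+\frac13$ and $a^Tx=b+s$. Its cost vector is at most $k+(s,L-s)$.

On the other hand, the two costs of any $x\in T$ add up to at least $2\,\mathrm{opt}$. If $s+t\le L-1$, then the coordinates of $k+(s,t)$ add up to at most $2\,\mathrm{opt}-\frac13$. So there is a staircase of length $L$ at $k$. ∎

### 3.2 Minimizing One Objective Exactly

A *query* to a set $T\subseteq\{0,1\}^n$ consists of $u\in\mathbb N^n$ and $\beta\in\mathbb N$. It asks whether some $x\in T$ has $u^Tx\le\beta$. Beier and Vöcking (2006) use rounding with increasing precision to solve randomly perturbed instances. The following algorithm also increases its precision, but it is deterministic and works for every cost vector.

**Lemma 3.3.** *Let $T\ne\emptyset$, $\sigma=\sigma_2(T)$ and $w\in\mathbb Q_\ge^n$. Then $\mathrm{opt}=\min_{x\in T}w^Tx$ can be computed with $O(n^3\sigma^3\log(2n\sigma))$ queries whose numbers are at most $97n^3\sigma^2$. The remaining work is polynomial in $n$, $\sigma$ and the encoding length of $w$. The algorithm does not need to know $\sigma$.*

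*Proof.* We may assume $w\neq0$. Renumber the variables so that $w_1\ge\dots\ge w_p>0$ and all later entries are zero. For $i\in[1:p]$ and $z\in\{0,1\}^i$, let
$$T(z)=\{x\in T\mid x_h\le z_h\text{ for all }h\le i\}.$$
If $T(z)\ne\emptyset$, define
$$g(z)=\sum_{h\le i}w_hz_h+\min_{x\in T(z)}\sum_{h>i}w_hx_h .$$
Let $x$ attain this minimum. If $x$ begins with $z$, then $w^Tx=g(z)$. Otherwise $w^Tx\le g(z)-w_i$. This gives two facts.

* (a) We have $g(z)\ge\mathrm{opt}$, with equality if an optimal solution begins with $z$.
* (b) If $g(z)<\mathrm{opt}+w_i$, then a solution of cost $g(z)$ begins with $z$.

The algorithm performs runs with $L=1,2,4,\dots$. In each run, let $R=4nL^2$ and $K=6nR$.

*Estimating $g$.* For $z\in\{0,1\}^i$, let $\gamma_i=w_i/K$ and
$$u_h=\begin{cases}0&\text{if }h\le i\text{ and }z_h=1,\\ nK+1&\text{if }h\le i\text{ and }z_h=0,\\ \lfloor w_h/\gamma_i\rfloor&\text{if }h>i.\end{cases}$$
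For $h>i$ we have $u_h\le K$. So $T(z)$ consists exactly of the $x\in T$ with $u^Tx\le nK$. A binary search with $O(\log(nK))$ queries decides whether $T(z)$ is empty, and otherwise finds $\mu=\min_{x\in T}u^Tx$. The estimate $\hat g(z)=\sum_{h\le i}w_hz_h+\gamma_i\mu$ satisfies
$$g(z)-n\gamma_i\le\hat g(z)\le g(z).$$

*A run.* Let $Z_0$ contain only the empty string. For $i=1,\dots,p$, the *candidates* are the one-bit extensions $z$ of members of $Z_{i-1}$ with $T(z)\ne\emptyset$. Let $Z_i$ consist of the candidates whose estimate exceeds the smallest estimate of a candidate by at most $n\gamma_i$. If $|Z_i|>8nLR$, we abort the run and double $L$. If the run is completed, we return $\min_{z\in Z_p}\sum_{h\le p}w_hz_h$.

*Correctness.* Fix an optimal solution. We claim that its prefix $z^*$ of length $i$ lies in $Z_i$. By induction, $z^*$ is a candidate. By (a), every candidate $z$ satisfies
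$$\hat g(z^*)\le\mathrm{opt}\le g(z)\le\hat g(z)+n\gamma_i,$$
which proves the claim. For $z\in Z_p$ we have $g(z)=\sum_{h\le p}w_hz_h$. Hence a completed run returns $\mathrm{opt}$.

*Running time.* Every $z\in Z_i$ satisfies
$$g(z)\le\hat g(z)+n\gamma_i\le\hat g(z^*)+2n\gamma_i\le\mathrm{opt}+\frac{w_i}{3R}.$$
By (b), $z$ is the restriction to $H=[1:i]$ of a solution of at most this cost. If the run is aborted, Lemma 3.2 with $\theta=w_i$ shows that $L\le\sigma$. So no run has $L>2\sigma$.

A run estimates at most $n\cdot16nLR=64n^3L^3$ strings. The numbers in its queries are at most $nK+1=24n^3L^2+1$. Summing over the runs gives the stated bounds. ∎

### 3.3 The General Case with a Fixed Number of Objectives

**Theorem 3.4.** *Fix $d$ and let $\sigma=\sigma_{d+1}(\mathcal S)$. Every instance $(\mathcal S,C,k)$ of $P^{\mathrm{Dec}}$ with $d$ objectives can be decided in time polynomial in its size and $\sigma$, using an oracle for instances $(\mathcal S,C',k')$ with $d$ objectives and all entries in $[0:97n^3\sigma^2]$.*

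*Proof.* Let $U=97n^3\sigma^2$. Say that an instance has *level $j$* if the rows $j+1,\dots,d$ and their bounds have entries in $[0:U]$. The input has level $d$, and the oracle decides instances of level $0$.

To decide an instance of level $j\ge1$, let
$$T=\{x\in\mathcal S\mid C_{j'}x\le k_{j'}\text{ for all }j'\ne j\}.$$
A query to $T$ with numbers at most $U$ is an instance of level $j-1$. One query tests whether $T$ is empty, in which case we answer "No". Otherwise we minimize $C_j$ over $T$ by Lemma 3.3 and compare the minimum with $k_j$.

Any biobjective staircase of $T$ becomes a staircase of $\mathcal S$ with $d+1$ objectives when we append the $d-1$ rows and bounds that define $T$. Hence $\sigma_2(T)\le\sigma$, and all queries indeed have numbers at most $U$. The recursion has depth $d$, and each call makes $O(n^3\sigma^3\log(2n\sigma))$ further calls. ∎

Combining this with Lemma 2.2 gives the sufficient condition.

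**Corollary 3.5.** *If $P$ is approximable, then its fronts with $d$ objectives can be listed in time polynomial in the input size, $|\mathcal Y_N|$ and $\sigma_{d+1}(\mathcal S)$. If, in addition, $\sigma_{d+1}$ is polynomially bounded in $n$, then $P^{\mathrm{Dec}}\in\mathbf P$ and $P\in\mathbf{IncP}$ for $d$ objectives.*

We also obtain a characterization of the problems that are easy in the traditional sense.

**Corollary 3.6.** *A MOCO problem is solvable in polynomial time for every fixed $d$ if and only if it is approximable and, for every fixed $d$, its fronts have size polynomial in the input size.*

*Proof.* Both conditions are clearly necessary. Conversely, by parts 3 and 4 of Lemma 2.1, polynomial fronts with $d+1$ objectives imply that $\sigma_{d+1}$ is polynomial in $n$. Now apply Corollary 3.5. ∎

## 4 Hard Problems: Long Staircases

We now show that a long staircase makes a problem hard, whatever its feasible sets look like.

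### 4.1 Every Long Staircase Contains Subset Sum

A *Subset Sum instance of order $r$* consists of nonnegative integers $a_1,\dots,a_r,b$ with $b\le\sum_ia_i\le2^r$. It asks whether some of the $a_i$ add up to $b$. Any instance with $b\le\sum_i a_i$ can be brought into this form by adding zeros.

A family $F\subseteq\{0,1\}^n$ *shatters* a set $B$ of variables if every 0/1-pattern on $B$ occurs in $F$. By the lemma of Sauer (1972) and Shelah (1972), a family that shatters no set of size $r$ has at most $\sum_{i<r}\binom ni\le(n+1)^{r-1}$ members.

Papadimitriou, Schapira and Singer (2008) used this lemma to embed a hard problem into an arbitrary large set family. In our setting, shattering alone is not enough. The efficient solutions in Section 5 shatter large sets, and yet the problem there is easy. The staircase is needed to keep all other solutions from interfering.

**Theorem 4.1.** *Fix $d\ge2$. Let $r\ge1$ and $\sigma_d(\mathcal S)\ge(n+1)^{2r+16}$. Then a circuit of size polynomial in $n$ maps every Subset Sum instance of order $r$ to an equivalent instance $(\mathcal S,C',k')$ of $P^{\mathrm{Dec}}$ with $d$ nonnegative objectives.*

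*Proof.* By Lemma 2.1, there is a staircase of length $L=\sigma_d(\mathcal S)$ whose data $C,k$ have polynomial size. Put
$$w=(C_1+C_2)^T,\qquad\kappa=k_1+k_2+L,\qquad\ell=\sqrt L,\qquad\Gamma=\frac{L}{16n}.$$
Since $\ell\ge(n+1)^{r+8}$, we have $2^{r+1}+2\le\ell\le\Gamma\le L/16$.

*Rounding the first objective.* For each variable $h$, let
$$c_h=\Gamma\cdot\max\{0,\lfloor C_{1h}/\Gamma\rfloor-1\}.$$
Then $0\le C_{1h}-c_h<2\Gamma$. Moreover, either $c_h=0$ or $C_{1h}-c_h\ge\Gamma$. Hence, for all $x$ and $h$,
$$C_1x-\frac L8\le c^Tx\le C_1x\qquad\text{and}\qquad w_h-c_h\ge\min\{w_h,\Gamma\}.\tag{1}$$

*Finding a shattered set.* Let $H=\{h\mid w_h\ge\ell\}$. Take a corner solution $x^s$ for each integer $s$ with $L/4\le s\le L/2$. There are at least $L/5$ such indices, and $w^Tx^s\le\kappa$ for each.

If $x^s$ and $x^{s'}$ agree on $H$, their first costs differ by at most $n\ell$. Then $|s-s'|<n\ell+1$ by part 1 of Lemma 2.1. So at most $2n\ell$ indices share a restriction to $H$.

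By (1) and the same part of Lemma 2.1, each $c^Tx^s$ is a multiple of $\Gamma$ in the interval $(k_1+L/8-1,\ k_1+L/2]$. This interval contains at most $6n+2\le8n$ such multiples. Thus, for one of these multiples $v$, the solutions $x^s$ with $c^Tx^s=v$ have at least
$$\frac{L/5}{8n\cdot2n\ell}=\frac{\ell}{80n^2}\ge(n+1)^r$$
different restrictions to $H$. They therefore shatter a set $B\subseteq H$ of size $r$.

*The reduction.* Given $a_1,\dots,a_r,b$, let $a\in\mathbb N^n$ carry the numbers $a_i$ on $B$ and be zero elsewhere. Keep the rows and bounds with index $j\ge3$, and replace the first two constraints by
$$(c+2a)^Tx\le v+2b,\qquad(w-c-2a)^Tx\le\kappa-v-2b.\tag{2}$$
Both rows are nonnegative by (1), because $2a_h\le\ell\le\min\{w_h,\Gamma\}$ on $B$. All data apart from $a$ and $b$ have polynomial size and can be built into the circuit.

Suppose that some subset has sum $b$. Since $B$ is shattered, there is a corner solution with $c^Tx^s=v$ and $a^Tx^s=b$. It satisfies (2), since $w^Tx^s\le\kappa$, and it satisfies the remaining constraints.

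Conversely, let $x\in\mathcal S$ satisfy all constraints. By (1) and (2),
$$C_1x\le v+2b+\frac L8\le k_1+\frac{5L}8+\ell,$$
$$C_2x\le(w-c)^Tx\le\kappa-v+\ell<k_2+\frac{7L}8+1+\ell.$$
As $\ell\le L/16$ and $L\ge32$, the solution $x$ is inner. Part 2 of Lemma 2.1 gives $w^Tx>\kappa-2$.

The slacks of the two inequalities in (2) are nonnegative and add up to $\kappa-w^Tx<2$. In particular,
$$0\le(v-c^Tx)+2(b-a^Tx)<2 .$$
The first term is a multiple of $\Gamma$. The second is an even integer of absolute value at most $2^{r+1}\le\Gamma-2$. So the first term is zero, and then so is the second. Hence $a^Tx=b$. ∎

### 4.2 The Classification

To pass from decision to enumeration, we abstract the two extra paths in the hardness proof of Bökler et al. (2017, Theorem 4.4).

**Definition 4.2 (Alternatives).** A problem $P$ *admits alternatives* if, given an instance and a finite set $M\subseteq\mathbb N^d$, one can compute in polynomial time an instance of $P$ whose front consists of the minimal points of $\mathcal Y\cup M$.

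Shortest paths admit alternatives by adding parallel $s$-$t$-paths, global cuts by adding pendant edges, and shortest cycles by adding disjoint triangles. Any problem can be extended to one that admits alternatives: allow new variables, each of which forms a solution on its own.

**Lemma 4.3.** *Let $P$ admit alternatives, and fix $d$. An output-polynomial algorithm for $P$ yields a polynomial algorithm for $P^{\mathrm{Dec}}$. The same holds with quasi-polynomial bounds.*

*Proof.* We may assume that $C$ and $k$ are integral and that $k\ge0$. Add the alternatives $M=\{(k_j+1)e_j\mid j\in[1:d]\}$.

If $k\notin\mathcal D$, every point of $\mathcal Y$ lies above a point of $M$, so the new front is $M$. If $k\in\mathcal D$, the new front contains a point below $k$, which is not in $M$.

Following Lawler, Lenstra and Rinnooy Kan (1980), we run the algorithm for the time it is allowed on instances with $d$ outputs. We answer "No" exactly if it stops with output $M$. ∎

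We use the following form of the subexponential hardness of **NP**.

> **Hypothesis (H).** There is a $\delta>0$ such that, for all large $r$, every circuit deciding all Subset Sum instances of order $r$ has size at least $2^{r^\delta}$.

By NP-completeness, (H) is equivalent to the same statement for satisfiability. The exponent $\delta$ may be arbitrarily small, so we do not assume the Exponential Time Hypothesis.

**Theorem 4.4 (Classification).** *Assume (H). For every MOCO problem $P$, the following statements are equivalent.*

1. *For every fixed $d$, $P^{\mathrm{Dec}}$ is solvable in quasi-polynomial time.*
2. *For every fixed $d$, the nondominated points below a given vector $k$ can be listed in time quasi-polynomial in the input size and their number.*
3. *For every fixed $d$, the staircase number $\sigma_d$ is quasi-polynomially bounded in $n$, and the instances of $P^{\mathrm{Dec}}$ with entries in $[0:U]$ are solvable in time quasi-polynomial in $n$ and $U$.*

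*If $P$ admits alternatives, they are also equivalent to the following statement.*

4. *For every fixed $d$, the Pareto-front can be listed in time quasi-polynomial in the input size and $|\mathcal Y_N|$.*

*Proof.* By Lemma 2.2, statement 1 implies 2 and 4. Statement 2 implies 1, since we can run the algorithm for the time allowed for an empty output. If $P$ admits alternatives, 4 implies 1 by Lemma 4.3. Theorem 3.4 shows that 3 implies 1.

It remains to derive 3 from 1, and only the bound on $\sigma_d$ needs proof. For $\mathcal S\in P$, let
$$r=\left\lfloor\frac{\log\sigma_d(\mathcal S)}{2\log(n+1)}\right\rfloor-8 .$$
If $r\ge1$, we compose the circuit of Theorem 4.1 with the algorithm for $P^{\mathrm{Dec}}$. The result is a circuit of size quasi-polynomial in $n$ for Subset Sum of order $r$. By (H), $r$ is bounded by a polynomial in $\log(n+1)$. Hence so is $\log\sigma_d(\mathcal S)\le(2r+18)\log(n+1)$. ∎

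Thus there are only two reasons why $P^{\mathrm{Dec}}$ can be hard: the problem is hard to approximate, or it has long staircases.

For some problems, the staircase number merely counts solutions.

**Proposition 4.5.** *If all members of $\mathcal S$ have the same number of ones, then for every $d\ge2$,*
$$\sigma_d(\mathcal S)\le|\mathcal S|\le32n^2(\sigma_2(\mathcal S)+1)^3 .$$

*Proof.* The first inequality follows from part 3 of Lemma 2.1. For the second, apply Lemma 3.2 with $w=\mathbf 1$, $\theta=1$, $H=[1:n]$ and $L=\sigma_2(\mathcal S)+1$. ∎

This covers spanning trees, perfect matchings, and all problems with objectives of arbitrary sign. Under (H), such a problem has a polynomial $\varepsilon$-constraint scalarization only if it has quasi-polynomially many solutions. For nonnegative objectives in general, the situation is different.

## 5 Example of an Easy Problem with Large Fronts

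We now separate the staircase number from the size of the front. The idea is to offer many binary choices, but to provide a cheap way out whenever both options of one choice are affordable.

**Definition 5.1 (Two-chamber Sets).** Let $r\ge1$ and $m\ge2$. Let $A_1,B_1,\dots,A_r,B_r$ be disjoint sets of $m$ variables each, so that $n=2rm$. A *stem of length $i$* is a set $X_1\cup\dots\cup X_i$ with $X_h\in\{A_h,B_h\}$ for all $h$. The set $\mathcal S_{r,m}$ consists of

* all stems of length $r$, and
* all *exits* $X\cup\{u,v\}$, where $i\in[1:r]$, $X$ is a stem of length $i-1$, $u\in A_i$ and $v\in B_i$.

These are the minimal winning coalitions in a hierarchy of bicameral committees. A committee accepts a proposal that has a supporter in each chamber. It passes the proposal on if one chamber supports it unanimously. A proposal passed on by all committees is accepted as well.

### 5.1 Large Fronts and an Efficient Algorithm

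The fronts become large under geometrically decreasing costs, as in the path instances of Hansen (1980).

**Lemma 5.2.** *The set $\mathcal S_{r,m}$ has a biobjective instance with at least $2^r$ nondominated points.*

*Proof.* Let $\mu_i=(m+1)^{r-i}$, so that $\sum_{h>i}m\mu_h=\mu_i-1$. Give each variable in $A_i$ the cost $(\mu_i,0)$ and each variable in $B_i$ the cost $(0,\mu_i)$.

Let $x$ be a stem of length $r$ and let $x'$ be any other solution. Let $i$ be the first index at which they differ on $A_i\cup B_i$. By symmetry, assume $A_i\subseteq x$. Then $x'$ contains a variable of $B_i$. From index $i$ on, $x'$ pays at least $\mu_i$ in the second objective, while $x$ pays at most $\mu_i-1$. Hence $Cx'\not\le Cx$. So the $2^r$ stems of length $r$ give distinct nondominated points. ∎

**Lemma 5.3.** *Let $q\ge2$ be an integer with $m>(q-1)d$. If $C(A_i)\le y$ and $C(B_i)\le y'$, then some $u\in A_i$ and $v\in B_i$ satisfy $C(\{u,v\})\le(y+y')/q$.*

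*Proof.* In each objective $j$, at most $q-1$ variables of $A_i$ cost more than $y_j/q$. So some $u\in A_i$ costs at most $y/q$ in all objectives. The same argument applies to $B_i$. ∎

**Theorem 5.4.** *There is a MOCO problem $Q$ with biobjective fronts of size $2^{\Omega(n/\log n)}$ such that $Q^{\mathrm{Dec}}\in\mathbf P$ and $Q\in\mathbf{IncP}$ for every fixed $d$. For $d=2$, we have $Q\in\mathbf{PSDelayP}$.*

*Proof.* We first decide instances $(\mathcal S_{r,m},C,k)$ with $m>d$. We go through $i=1,\dots,r$ and maintain a remaining budget $y$, starting with $y=k$.

If $C(\{u,v\})\le y$ for some $u\in A_i$ and $v\in B_i$, we answer "Yes". Otherwise, Lemma 5.3 with $q=2$ shows that at most one of $C(A_i)\le y$ and $C(B_i)\le y$ holds. If neither holds, we answer "No". If one holds, every solution within the budget must contain that set, so we subtract its cost from $y$ and continue. If we pass all $r$ indices, we answer "Yes". This takes polynomial time.

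Now let $Q$ consist of the sets $\mathcal S_{r,m}$ with $m=\lceil\log_2r\rceil+2$. For fixed $d$, only finitely many of them have $m\le d$, and these can be searched exhaustively. Hence $Q^{\mathrm{Dec}}\in\mathbf P$. The remaining claims follow from Lemmas 2.2 and 5.2. ∎

In agreement with Theorem 4.4, the staircases of these sets are short. This can be seen without any hypothesis.

**Proposition 5.5.** *If $m>3d$, then $\sigma_d(\mathcal S_{r,m})\le5rm^2+6$.*

*Proof.* Consider a staircase of length $L$ at $k$, and corner solutions $x^s$ for $s\in[1:L-1]$ with $s\equiv1\pmod5$. These solutions are distinct and inner.

Suppose that two of them, $x^s$ and $x^{s'}$, share a stem $X$ of length $i-1$, with $A_i\subseteq x^s$ and $B_i\subseteq x^{s'}$. Let $y=Cx^s-C(X)$ and $y'=Cx^{s'}-C(X)$. Lemma 5.3 with $q=4$ gives an exit $x$ with
$$Cx\le C(X)+\frac{y+y'}4=\frac{Cx^s+Cx^{s'}}2-\frac{y+y'}4 .$$
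So $x$ is inner. For $j\in\{1,2\}$, part 1 of Lemma 2.1 gives
$$y_j+y'_j\ge|y_j-y'_j|>|s-s'|-1\ge4 .$$
Hence $(C_1+C_2)x<k_1+k_2+L-2$, which contradicts part 2 of that lemma.

Thus the longest stems contained in the chosen corner solutions form a chain. At most $rm^2+1$ solutions have their longest stem in a given chain. Therefore $(L-1)/5\le rm^2+1$. ∎

### 5.2 A Hierarchy in the Number of Objectives

The classical problems become hard when a second objective is added. In general, the threshold can lie at any larger number.

**Theorem 5.6.** *For every $d\ge2$, there is a MOCO problem $Q_d$ with biobjective fronts of size $2^{\Omega(n)}$ that is in $\mathbf{IncP}$ for $d$ objectives. Unless $\mathbf P=\mathbf{NP}$, it is not in $\mathbf{TotalP}$ for $d+1$ objectives.*

*Proof.* Let $m=d+1$. Let $Q_d$ consist of the sets $\mathcal S_{r,m}$, extended by any number of new variables that each form a solution on their own. Then $Q_d$ admits alternatives. The new solutions can be tested one by one, so the first claim follows as in Theorem 5.4. By Lemma 4.3, it remains to show that $Q_d^{\mathrm{Dec}}$ is NP-hard for $m$ objectives.

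Let $a_1,\dots,a_r,b$ be a Subset Sum instance. Put
$$\alpha=\sum_ia_i,\qquad\mu_i=(\alpha+1)(m+1)^{r-i},\qquad\tau=\sum_im\mu_i .$$
Give the $j$-th variable of $A_i$ the cost $m\mu_ie_j$, and give each variable of $B_i$ the cost $\mu_i\mathbf 1$. Every stem of length $r$ then costs $\tau\mathbf 1$. An exit that ends with the $j$-th variable of $A_i$ and a variable of $B_i$ costs, in objective $j$,
$$\sum_{h\le i}m\mu_h+\mu_i=\tau+\alpha+1 .$$

Now add $a_ie_1$ to the cost of one variable of $A_i$, and add $a_ie_2$ to the cost of one variable of $B_i$. Let $k=\tau\mathbf 1+be_1+(\alpha-b)e_2$. Every exit exceeds $k$ in some objective. A stem of length $r$ that chooses $A_i$ exactly for $i\in I$ stays within $k$ if and only if $\sum_{i\in I}a_i=b$. ∎

## 6 Conclusion

We have shown that the distance between approximating a MOCO problem and solving it exactly is governed by the staircase number. Short staircases turn an approximation scheme into an output-sensitive exact algorithm, and long staircases contain Subset Sum. The staircase number can be almost exponentially smaller than the front. Consequently, output-sensitive algorithms reach strictly beyond polynomial time, even when all nonnegative objectives are allowed. Three questions remain.

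**The Logarithmic Gap.** Our algorithm is polynomial in $\sigma$, while Theorem 4.1 embeds Subset Sum of order only about $\log\sigma/\log n$. Is there a problem with superpolynomial staircases whose decision problem is polynomial for every fixed $d$?

**Problems without Alternatives.** Can the closure property be dropped from Lemma 4.3? For all problems with unrestricted nonnegative objectives, a polynomial decision problem would then be necessary as well as sufficient for output-sensitivity.

**Natural Examples.** The problem in Theorem 5.4 was built for its purpose. It would be interesting to find a problem from applications whose fronts are large and whose staircases are short.
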